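\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\def\R{\mathbb{R}}
\def\H{\mathrm{H}}
\def\G{\mathrm{G}}
\def\I{\mathrm{I}}
\def\M{\mathrm{M}}
\def\C{\mathcal{C}}
\def\prox{\mathrm{prox}}
\def\Fix{\mathrm{Fix}}
\def\eps{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{A classification of the exact calculus rules for proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We classify the operations on convex functions that are compatible with translations and whose proximal operator can be computed exactly from finitely many evaluations of the proximal operators of their arguments. The computation may be adaptive, nonlinear and discontinuous, it may choose its step sizes and evaluate gradients, and its length need not be bounded. We prove that, in every Hilbert space of dimension at least two, such an operation is a proximal mixture. More precisely, on differentiable Lipschitz functions, and on all functions if the operation is continuous, its proximal operator is an affine map plus a fixed linear combination of proximal operators evaluated at fixed affine functions of the argument. Two operator inequalities describe the admissible coefficients. It follows that proximal averages are the only translation-covariant means of convex functions having a finite formula, and that no covariant splitting method for minimizing $f+g$ is a proximal point algorithm for a convex function. We also show that, for a given $g$, the operator $\prox_{f+g}$ can be computed from finitely many calls to $f$ if and only if $g$ is an isotropic quadratic or the indicator function of a point.
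\end{abstract}

\tableofcontents

\section{Introduction, notations and basics}

\subsection{Introduction}

Proximal algorithms require that the proximal operators of the terms of a model can be evaluated. In practice these operators are obtained from a table of elementary cases and from a short list of calculus rules, going back to Moreau~\cite{moreau65}, which express the proximal operator of a new function through those of known ones (see \cite[Chapter~24]{BauCom17}). Our purpose is to prove that, among the operations compatible with translations, the known rules are the only ones. The notations are collected in Section~\ref{secnot}.

\paragraph{\textbf{Motivations from the proximal operator of a sum.}}
The most wanted rule is the one for $f+g$. Yu~\cite{Yu13} studied the special pairs for which $\prox_{f+g}=\prox_f\circ\prox_g$. Adly, Bourdin and Caubet~\cite{ABC} asked for an explicit expression of $\prox_{f+g}$ in terms of $\prox_f$ and $\prox_g$ in general. When $\partial(f+g)=\partial f+\partial g$, they obtained
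$$\prox_{f+g}=\prox_f\circ\prox^f_g,\qquad \prox^f_g:=(\I+\partial g\circ\prox_f)^{-1},$$
where an inversion remains. In their appendix they proved that $\prox_{f+g}$ is not a fixed linear combination of compositions of linear combinations of $\I$, $\prox_f^{\pm1}$ and $\prox_g^{\pm1}$. Their proof uses a pair with $f=g$, for which one call with step size $2$ gives the answer. It therefore does not apply to formulas with other step sizes, nor to formulas with nonlinear operations, tests or loops.

On the positive side, Moreau~\cite{moreau65} observed that a convex combination of proximal operators is a proximal operator. The corresponding operation is the \textit{proximal average}~\cite{BGLW}. Combettes~\cite{Com18,Com23} extended it to \textit{proximal compositions} and \textit{proximal mixtures}, whose proximal operators have the form $\sum_i w_iL_i^*\circ\prox_{f_i}\circ L_i$ (see also~\cite{BuiCom}). Because they are explicit, these operations are used as substitutes for sums~\cite{ComCor,Yu13b}. The question behind both lines of work is the following: \textit{which operations on convex functions have a finite formula at all?}

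\paragraph{\textbf{Finite procedures and main result.}}
We take the word formula in a very wide sense. A \textit{procedure} evaluates operators $\prox_{\gamma f_i}$ or $\nabla f_i$. It chooses each index, step size and point as an arbitrary function of the previous answers, and eventually returns an arbitrary function of all the answers. We assume no continuity, no measurability and no bound on the number of calls.

Let $\dim\H\geq2$ and let $\Phi$ be an operation on $m$ convex functions on $\H$ that commutes with translations. A special case of our main result (Theorem~\ref{thmmain}) states that $\prox_{\Phi(f_1,\dots,f_m)}$ is computed by a terminating procedure if and only if
\begin{equation}\label{eqintro}
\prox_{\Phi(f_1,\dots,f_m)}(x)=b+\Big(1-\sum_{j=1}^n w_j\Big)x+\sum_{j=1}^n w_j\,\prox_{\gamma_jf_{i_j}}(x+a_j),
\end{equation}
where $w_j,\gamma_j>0$, $\sum_jw_j\leq1$, and all the parameters are independent of $x$ and of the functions. Here the $f_i$ range over the differentiable Lipschitz convex functions, and the formula extends to $\Gamma_0(\H)$ if $\Phi$ is continuous. In particular the calls can always be made in parallel, and nesting them yields no new operation. The full statement allows the functions to live on different spaces, linked to $\H$ by linear operators. The rules obtained are then, up to an additive vector, the proximal mixtures of scaled, shifted and possibly conjugated copies of the $f_i$ and of the zero function. Appendix~\ref{app} shows that the assumptions are needed.

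\paragraph{\textbf{Relationship with the Douglas-Rachford operator.}}
The Douglas-Rachford operator is the resolvent of a maximal monotone operator~\cite{EckBer}. If it were the proximal operator of a convex function, the sharper theory of proximal minimization~\cite{Guler} would apply to it. Eckstein~\cite{Eck} showed that this can fail, and Bauschke, Schaad and Wang~\cite{BSW} showed that it fails generically for symmetric linear relations. One may hope that another splitting method, possibly on a larger space or in another metric, behaves better. We prove in Theorem~\ref{thmsplit} that no covariant method does.

\paragraph{\textbf{Some other applications.}}
In Section~\ref{sec41} we characterize proximal averages among the means of convex functions. In Section~\ref{sec42} we return to the question of~\cite{ABC}. We prove that, even if $g$ is completely known, no terminating procedure computes $\prox_{f+g}(x)$ for all $f$, unless $g$ is an isotropic quadratic or the indicator function of a point. Likewise the classical condition $LL^*=\gamma\I$ is necessary for a finite formula for $\prox_{f\circ L}$.

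\paragraph{\textbf{Earlier work and method of proof.}}
That proximal mixtures are legitimate rules is due to Moreau and Combettes. Our contribution is the converse. Woodworth and Srebro~\cite{WS} proved lower bounds for minimizing sums with proximal oracles, in a dimension that grows with the number of calls. Such bounds exclude formulas of bounded length for sums in high dimension, but they do not describe the operations that have a formula. Ryu~\cite{Ryu} characterized the Douglas-Rachford method among the linear schemes that call each resolvent once and do not enlarge the space. The symmetry of the Jacobian of a gradient was used by Gribonval and Nikolova~\cite{GriNik} to show that certain shrinkage operators are not proximal, and by Saremi~\cite{Sar} to constrain the feedforward networks that are gradient fields.

The same symmetry lies behind our result, but an arbitrary procedure cannot be differentiated. We use instead functions that are affine near all the points already examined except the last one, so that a small translation changes only the last answer. This allows us to remove the adaptivity one call at a time, starting from the end of the computation.

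\subsection{Notations and basics}\label{secnot}

All Hilbert spaces are real, of finite or infinite dimension, and $B(x,r)$ denotes an open ball. We write $\Gamma_0(\H)$ for the set of proper, lower semicontinuous and convex functions on $\H$, $f^*$ for the conjugate of $f$, $\iota_K$ for the indicator function of $K$, and $\preceq$ for the usual order on self-adjoint operators. For $f\in\Gamma_0(\H)$ and $\gamma>0$ we set
$$\prox_{\gamma f}:=(\I+\gamma\partial f)^{-1},\qquad \M^\gamma_f(x):=\min_z\Big(f(z)+\frac{1}{2\gamma}\|z-x\|^2\Big),\qquad \M^0_f:=f.$$
The function $\M^\gamma_f$ is convex and its gradient $(\I-\prox_{\gamma f})/\gamma$ is $1/\gamma$-Lipschitz. We use the following classical facts (see~\cite{BauCom17}).
\begin{itemize}
\item (Moreau~\cite{moreau65}) A map is the proximal operator of a function of $\Gamma_0(\H)$ if and only if it is the nonexpansive gradient of a convex function, if and only if it equals $\nabla P$ with $P$ and $\frac12\|\cdot\|^2-P$ both convex. In that case
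\begin{equation}\label{eqcoco}
P(y')-P(y)-\ps{\nabla P(y)}{y'-y}\geq\tfrac12\|\nabla P(y')-\nabla P(y)\|^2 .
\end{equation}
\item (Rockafellar~\cite{Rock66}) A nonempty cyclically monotone set of pairs $(p,u)$ is contained in the graph of $\partial f$, for some $f\in\Gamma_0(\H)$ which is a supremum of affine functions with gradients among the vectors $u$. If these vectors are bounded, $f$ is thus Lipschitz.
\end{itemize}
Finally, for $\kappa,\sigma>0$, the Huber function $\theta_{\kappa,\sigma}$ is the even function on $\R$ with $\theta_{\kappa,\sigma}(0)=0$ and $\theta_{\kappa,\sigma}'(t)=\min(\kappa t,\sigma)$ for $t\geq0$. If $\|e\|=1$, the functions $\theta_{\kappa,\sigma}(\|\cdot\|)$, $\theta_{\kappa,\sigma}(\ps{e}{\cdot})$ and $\theta_{\kappa,\sigma}(\ps{e}{\cdot}_+)$ are convex, $\sigma$-Lipschitz and of class $C^1$.

\section{Finitely computable proximal rules}\label{sec2}

\subsection{Definitions and main result}

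Let $\H,\G_1,\dots,\G_m$ be Hilbert spaces. We denote by $\C$ the set of tuples $f=(f_1,\dots,f_m)$ in which each $f_i:\G_i\to\R$ is convex, Lipschitz and of class $C^1$.

A \textit{query} is a triple $q=(i,\gamma,a)$ with $1\leq i\leq m$, $\gamma\geq0$ and $a\in\G_i$. An \textit{answer} to $q$, for a tuple $f$ of Lipschitz convex functions, is a vector $u$ such that
$$u\in\partial f_i(a-\gamma u),$$
and $a-\gamma u$ is called the \textit{contact point}. If $\gamma>0$, the contact point is $\prox_{\gamma f_i}(a)$, and knowing it is the same as knowing $u$. If $\gamma=0$, the answer is a subgradient at $a$, so that $a+u\in\prox_{f_i}^{-1}(a)$. For $f\in\C$ the answer is unique. We denote it by $\alpha_q(f)$ and we set $\M_q(f):=\M^\gamma_{f_i}(a)$.

\begin{definition}[Finite procedure]
A \textit{procedure} is any map that assigns to each finite list of answers either the next query or a final output. It is \textit{finite} if no tuple of Lipschitz convex functions admits an infinite run. A map $F$ defined on $\C$ is \textit{finitely computable} if some finite procedure returns $F(f)$ for every $f\in\C$.
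\end{definition}

Given bounded linear operators $L_i:\H\to\G_i$ and $h\in\H$, we set
$$\tau_hf:=\big(f_i(\cdot+L_ih)\big)_{i},\qquad q+h:=(i,\gamma,a+L_ih),\qquad L_q:=L_i,\qquad\gamma_q:=\gamma,$$
for $q=(i,\gamma,a)$. Then $\M_q(\tau_hf)=\M_{q+h}(f)$, and the gradient of this function of $h$ is $L_q^*\alpha_q(\tau_hf)$.

\begin{definition}[Rules]
A \textit{rule} is a family $T=(T_f)_{f\in\C}$ of maps from $\H$ to $\H$. It is \textit{proximal} if each $T_f$ is the proximal operator of some $\Phi(f)\in\Gamma_0(\H)$. It is \textit{finitely computable} if $f\mapsto T_f(x)$ is finitely computable for every $x$. It is \textit{covariant} if there exist bounded linear operators $L_i:\H\to\G_i$, each of rank at least two, and $Q:\H\to\H$ such that
\begin{equation}\label{eqcov}
T_f(x+h)=T_{\tau_hf}(x)+Qh
\end{equation}
for all $f\in\C$ and all $x,h\in\H$.
\end{definition}

\begin{example}
If $\Phi(\tau_hf)=\Phi(f)(\cdot+h)$ up to a constant, then $T_f=\prox_{\Phi(f)}$ satisfies~\eqref{eqcov} with $Q=\I$. This is the case for $\sum_if_i\circ L_i$, for Moreau envelopes and for proximal averages. Conjugation satisfies~\eqref{eqcov} with $L_1=\I$ and $Q=0$. The operation $f\mapsto f+\frac12\ps{B\cdot}{\cdot}$ with $B\succeq0$ satisfies it with $L_1=Q=(\I+B)^{-1}$.
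\end{example}

\begin{theorem}\label{thmmain}
Let $L_i:\H\to\G_i$ be bounded linear operators of rank at least two. A rule $T$ is proximal, finitely computable and covariant with respect to $(L_i)$ if and only if there exist $b\in\H$, a bounded self-adjoint operator $A$, an integer $n\geq0$, distinct queries $(i_j,\gamma_j,a_j)$ with $\gamma_j>0$, and nonzero real numbers $w_j$ such that
\begin{equation}\label{eqmain}
T_f(x)=b+Ax+\sum_{j=1}^n w_j\,L_{i_j}^*\,\prox_{\gamma_jf_{i_j}}(L_{i_j}x+a_j)
\end{equation}
for all $f\in\C$ and $x\in\H$, and
\begin{equation}\label{eqlmi}
0\preceq A+\sum_{w_j<0}w_jL_{i_j}^*L_{i_j},\qquad A+\sum_{w_j>0}w_jL_{i_j}^*L_{i_j}\preceq\I .
\end{equation}
The representation~\eqref{eqmain} is unique up to the order of its terms.
\end{theorem}

The proof occupies the rest of this section.

\begin{remark}
Since $-\prox_{\gamma f}=\prox_{(\gamma f)^*}-\I$, a negative weight amounts to a conjugation. After this substitution all the weights are positive, $A$ is replaced by an operator $A'\succeq0$, and~\eqref{eqlmi} reads $A'+\sum_j|w_j|L_{i_j}^*L_{i_j}\preceq\I$. As $A'=\sqrt{A'}\circ\prox_0\circ\sqrt{A'}$, one recognizes the proximal mixtures of~\cite{Com23}.
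\end{remark}

\begin{remark}\label{remcont}
Assume that $T_f$ is defined for all $f\in\prod_i\Gamma_0(\G_i)$ and is continuous in $f$, in the sense that $T_{f^k}\to T_f$ pointwise whenever $\prox_{\gamma f^k_i}\to\prox_{\gamma f_i}$ pointwise for all $i$ and $\gamma>0$. Then~\eqref{eqmain} holds for all such $f$. Indeed, for $k$ large, the function
$$f_i^k:=\Big(f_i^*+\tfrac{1}{2k}\|\cdot\|^2+\iota_{\{\|\cdot\|\leq k\}}\Big)^*$$
is Lipschitz and of class $C^1$. For fixed $\gamma$ and $a$, and $k$ large, we have $\nabla\M^\gamma_{f^k_i}(a)=\nabla\M^{\gamma+1/k}_{f_i}(a)$, which tends to $\nabla\M^\gamma_{f_i}(a)$.
\end{remark}

\subsection{Records and test functions}\label{sec22}

We fix $R>0$ and denote by $\C_R$ the set of $f\in\C$ such that $\|\nabla f_i\|<R$ everywhere, for all $i$. For a finite set $D$ of triples $(i,p,u)$ with $p,u\in\G_i$, we set
$$\C(D):=\{f\in\C_R\mid\nabla f_i(p)=u\text{ for all }(i,p,u)\in D\},$$
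and we say that $D$ is a \textit{record} if $\C(D)\neq\emptyset$. For $q=(i,\gamma,a)$ we write $D+(q,u):=D\cup\{(i,a-\gamma u,u)\}$. In this way every initial segment of a run defines a set of triples.

\begin{lemma}\label{lemrun}
A finite procedure has no infinite run all of whose initial segments define records.
\end{lemma}

\begin{proof}
For each index, the pairs $(p,u)$ produced by such a run form a cyclically monotone set with $\|u\|<R$. By Rockafellar's theorem, all the answers are valid for one tuple of Lipschitz convex functions.
\end{proof}

Let $D=\{(i_j,p_j,u_j)\}_j$ with $\|u_j\|<R$. A \textit{separating family} for $D$ is a family of affine functions $\ell_j$ on $\G_{i_j}$, with $\nabla\ell_j=u_j$, such that, whenever $i_j=i_k$,
$$\ell_j=\ell_k\quad\text{if }u_j=u_k,\qquad\qquad\ell_j(p_j)>\ell_k(p_j)\quad\text{if }u_j\neq u_k.$$

\begin{lemma}[Gluing]\label{lemglue}
The set $D$ is a record if and only if it has a separating family. Given a separating family, there exist $\eta,r\in(0,1)$ with the following property. Let $\varphi_j$ be convex $C^1$ functions, with $\varphi_j=\varphi_k$ whenever $(i_j,u_j)=(i_k,u_k)$, such that
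\begin{equation}\label{eqadm}
|\varphi_j(p_j)-\ell_j(p_j)|\leq\eta,\qquad\sup\|\nabla\varphi_j-u_j\|\leq\eta .
\end{equation}
Then there exists $f\in\C_R$, called the gluing of $(\varphi_j)$, such that $f_{i_j}=\varphi_j$ on $B(p_j,r)$ for all $j$. Moreover $f_i(z)$ depends only on the values $\varphi_j(z)$ with $i_j=i$.
\end{lemma}

\begin{proof}
If $f\in\C(D)$, its tangent affine functions at the points $p_j$ form a separating family. Indeed, for $i_j=i_k$ we have $\ell_k(p_j)\leq\ell_j(p_j)$, and equality implies $u_k\in\partial f_{i_j}(p_j)=\{u_j\}$.

For the second assertion we use the regularized maximum (see \cite[Chapter~I]{Dem})
$$\mu_\eta(t_1,\dots,t_N):=\mathbb{E}\max_k\,(t_k+\eta\xi_k),$$
where the $\xi_k$ are independent, with a smooth even density supported in $[-1,1]$. This function is smooth and convex, its gradient lies in the unit simplex, and it equals $t_j$ if $t_j\geq t_k+2\eta$ for all $k\neq j$. Let $f_i$ be the regularized maximum of the $\varphi_j$ with $i_j=i$, taking one function for each value of $u_j$, and let $f_i=0$ if there is none. For $\eta$ small, $f\in\C_R$. If $i_k=i_j$, then on $B(p_j,r)$ we have
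$$|\varphi_k-\ell_k|\leq\eta(2+\|p_j-p_k\|),\qquad\ell_j-\ell_k\geq\ell_j(p_j)-\ell_k(p_j)-2Rr.$$
For $\eta$ and $r$ small it follows that $\varphi_j\geq\varphi_k+2\eta$ on this ball whenever $u_k\neq u_j$, and thus $f_{i_j}=\varphi_j$ there. The choice $\varphi_j=\ell_j$ shows that $D$ is a record.
\end{proof}

When we use this lemma, the functions $\varphi_j$ that are not specified are equal to $\ell_j$. We also need the following inequality, where $f,f'\in\C$ and $p$ is the contact point of $q=(i,\gamma,a)$ for $f$:
\begin{equation}\label{eqstab}
\|\alpha_q(f')-\alpha_q(f)\|\leq\|\nabla f_i'(p)-\nabla f_i(p)\| .
\end{equation}
It is trivial if $\gamma=0$. If $\gamma>0$ and $u,u'$ are the two answers, it follows from the monotonicity of $\nabla f'_i$, which gives $\ps{u'-\nabla f_i'(p)}{u'-u}\leq0$.

Let $D$ be a record and let $i$ be an index. A vector $w\in\G_i$ is \textit{old} if $D$ contains a triple $(i,p,w)$, and \textit{new} otherwise. For $w$ old, let $K_w$ be the convex hull of the corresponding points $p$. Every $f\in\C(D)$ satisfies $\nabla f_i=w$ on $K_w$. We say that $q=(i,\gamma,a)$ is \textit{determined} by $D$ if $a-\gamma w\in K_w$ for some old $w$, in which case $\alpha_q=w$ on $\C(D)$. Otherwise $q$ is \textit{free} over $D$, and we set
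$$U(D,q):=\{u\in\G_i\text{ new}\mid D+(q,u)\text{ is a record}\}.$$

\begin{lemma}\label{lemfree}
Let $D$ be a record.
\begin{enumerate}
\item[\rm(i)] For each $i$, the pairs $(p,u)$ such that $u$ is new and $D\cup\{(i,p,u)\}$ is a record form an open set. For such a pair, a query $(i',\gamma',a')$ free over $D$ remains free over $D\cup\{(i,p,u)\}$ unless $i'=i$ and $a'=p+\gamma'u$.
\item[\rm(ii)] If $q$ is free over $D$, then $U(D,q)$ is nonempty, open and convex. If $q'\neq q$ is also free over $D$, then $q'$ is free over $D+(q,u)$ for all $u\in U(D,q)$ except at most one.
\end{enumerate}
\end{lemma}

\begin{proof}
In a separating family, the affine function attached to a new vector is subject to strict inequalities only. This gives the openness in (i) and (ii). The second part of (i) follows from the definition. It implies the last part of (ii), since the equation $a'-a=(\gamma'-\gamma)u$ has at most one solution when $(\gamma',a')\neq(\gamma,a)$.

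Let $q=(i,\gamma,a)$ be free. To prove convexity, write the affine function attached to the new triple as $\beta+\ps{u}{\cdot-a}$. The conditions for a separating family are those of $D$, which are linear in the constant terms of the $\ell_j$, together with $\|u\|<R$ and, for $i_j=i$,
$$\beta+\ps{u}{p_j-a}<\ell_j(p_j),\qquad\ell_j(a)-\gamma\ps{u_j}{u}<\beta-\gamma\|u\|^2 .$$
These two inequalities force $u\neq u_j$. All the conditions are jointly convex in $u$, $\beta$ and the constant terms, so $U(D,q)$ is the projection of a convex set.

Finally let $f\in\C(D)$ and $w:=\alpha_q(f)$. If $w$ is new, then $w\in U(D,q)$. Otherwise $p:=a-\gamma w\notin K_w$, and there exist a unit vector $e$ and a point $p'$ such that $\ps{e}{\cdot-p'}$ is negative on $K_w$ and positive at $p$. Apply Lemma~\ref{lemglue} to $D+(q,w)$, adding $\theta_{1,\sigma}(\ps{e}{\cdot-p'}_+)$ to the affine function attached to $(i,w)$, with $\sigma$ small. We get $f'\in\C(D)$ with $0<\|\nabla f_i'(p)-w\|\leq\sigma$. Hence $\alpha_q(f')\neq w$, and $\|\alpha_q(f')-w\|\leq\sigma$ by~\eqref{eqstab}. For $\sigma$ small, $\alpha_q(f')$ is new.
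\end{proof}

Until the end of Section~\ref{sec2}, the operators $L_i$ have rank at least two and $F:\C\to\H$ is a map satisfying, for some $\Lambda\geq0$, the condition
\begin{equation}\label{eqG}\tag{$\mathrm{G}$}
\text{for all $f\in\C$, the map $h\mapsto F(\tau_hf)$ is a $\Lambda$-Lipschitz gradient field.}
\end{equation}
We call \textit{form} any map $b+\sum_qc_qL_q^*\alpha_q$ from $\C$ to $\H$, where $b\in\H$ and only finitely many of the real numbers $c_q$ are nonzero. It is \textit{reduced} over $D$ if $c_q=0$ for all queries determined by $D$. Every form coincides on $\C(D)$ with a reduced one.

\begin{lemma}\label{lemcoef}
Let $\tilde F=b+\sum_qc_qL_q^*\alpha_q$ be reduced over a record $D$ and let $S:=\{q\mid c_q\neq0\}$. For all $J\subset S$ and $\kappa>0$, there exists $f$ such that, for $h$ small, $\tau_hf\in\C(D)$ and
\begin{equation}\label{eqjac}
\tilde F(\tau_hf)=\tilde F(f)+\sum_{q\in J}\frac{c_q\kappa}{1+\gamma_q\kappa}L_q^*L_qh .
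\end{equation}
Consequently, two reduced forms that coincide on $\C(D)$ have the same coefficients. If $F=\tilde F$ on $\C(D)$, then $\gamma_q>0$ for all $q\in S$ and
\begin{equation}\label{eqbound}
\sum_{q\in S}\frac{|c_q|}{\gamma_q}\|L_qh\|^2\leq2\Lambda\|h\|^2\qquad\text{for all }h\in\H .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lemfree}(ii) we can answer the queries of $S$ one after the other by new vectors $v_q$, in such a way that the remaining queries stay free. Let $p_q$ be the contact points. Let $f$ be the gluing, for the resulting record, in which $\theta_{\kappa,\eta}(\|\cdot-p_q\|)$ is added to the affine function attached to each $q\in J$. For $h$ small, $\tau_hf\in\C(D)$, and $\alpha_q(\tau_hf)$ equals $v_q+\frac{\kappa}{1+\gamma_q\kappa}L_qh$ if $q\in J$ and $v_q$ if $q\in S\setminus J$. This proves~\eqref{eqjac}.

Uniqueness follows by applying~\eqref{eqjac} to the difference of two forms, with $J$ a singleton. If $F=\tilde F$ on $\C(D)$, the operator in~\eqref{eqjac} has norm at most $\Lambda$. We let $\kappa\to\infty$, first with $J$ a singleton, then with $J=\{c_q>0\}$ and $J=\{c_q<0\}$.
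\end{proof}

\subsection{Elimination of one adaptive query}

The next proposition is the core of the proof. It says that, if $F$ is a form once the answer to a query is known, then this form can be chosen independently of the answer.

\begin{proposition}\label{propstep}
Let $D$ be a record and let $q_0$ be a query. Assume that $F$ coincides with a form on $\C(D+(q_0,u))$ for every $u$ such that $D+(q_0,u)$ is a record. Then $F$ coincides with a form on $\C(D)$.
\end{proposition}

\begin{proof}
We may assume that $q_0=(i,\gamma,a)$ is free over $D$. Set $L:=L_i$, $U:=U(D,q_0)$ and $D_u:=D+(q_0,u)$. For $u\in U$ we write
$$F=b(u)+\sum_qc_q(u)L_q^*\alpha_q\qquad\text{on }\C(D_u),$$
with a form reduced over $D_u$. Nothing is known yet about the dependence on $u$.

\medskip
\noindent\textit{Step 1: a second order estimate.} Let $e\in\G_i$ be a unit vector with $\nu:=L^*e\neq0$, and let $t(h):=\ps{\nu}{h}/(1+\gamma)$. We say that $f$ is a \textit{probe} at $u\in U$, with direction $e$ and radius $\rho$, if
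$$u+t(h)e\in U\quad\text{and}\quad\tau_hf\in\C(D_{u+t(h)e})\qquad\text{for all }\|h\|<\rho .$$
Suppose that $f\in\C(D)$, that $f_{i_j}$ is affine near $p_j$ for each $(i_j,p_j,u_j)\in D$, and that
\begin{equation}\label{eqridge}
\nabla f_i(z)=u+\ps{e}{z-p}e\qquad\text{for $z$ near }p:=a-\gamma u .
\end{equation}
Then $f$ is a probe, because the point $z=a+Lh-\gamma(u+t(h)e)$ satisfies $\ps{e}{z-p}=t(h)$. Its radius can be chosen in terms of the sizes of these neighborhoods and of the distance from $u$ to the complement of $U$. By Lemma~\ref{lemglue} applied to $D_u$, probes exist for all such $u$ and $e$.

We claim that, if $f$ is a probe at $u$, $k\perp\nu$ and $\|k\|<\rho/2$, then, as $t\to0$,
\begin{equation}\label{eqkey}
\ps{b(u+te)-b(u)}{k}+\sum_q\big(c_q(u+te)-c_q(u)\big)\big(\M_{q+k}(f)-\M_q(f)\big)=O(t^2).
\end{equation}
Let $P$ be a potential of $h\mapsto F(\tau_hf)$, and set
$$V_t(h):=P(h)-\ps{b(u+te)}{h}-\sum_qc_q(u+te)\M_{q+h}(f).$$
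By~\eqref{eqG} and~\eqref{eqbound}, we have uniformly in $t$
$$|V_t(h')-V_t(h)-\ps{\nabla V_t(h)}{h'-h}|\leq\tfrac32\Lambda\|h'-h\|^2 .$$
Let $h_t:=t(1+\gamma)\nu/\|\nu\|^2$. On the segment $[h_t,h_t+k]$ we have $t(h)=t$, so that $\nabla V_t$ vanishes there for $t$ small. Hence $V_t(h_t+k)=V_t(h_t)$ and $|V_t(k)-V_t(0)|\leq3\Lambda\|h_t\|^2$. The left-hand side of~\eqref{eqkey} is $(V_0(k)-V_0(0))-(V_t(k)-V_t(0))$, and the claim follows.

\medskip
\noindent\textit{Step 2: the coefficients are constant.} Let $q_*=(i_*,\gamma_*,a_*)\neq q_0$ be free over $D$, and let $U_*$ be the set of $u\in U$ such that $q_*$ is free over $D_u$. By Lemma~\ref{lemfree}, $U_*$ is an open convex set deprived of at most one point. It is connected, since $\dim\G_i\geq2$. We prove that $c_{q_*}$ is locally constant, hence constant, on $U_*$.

Let $\bar u\in U_*$ and $\bar v\in U(D_{\bar u},q_*)$. Choose a separating family for $D_{\bar u}+(q_*,\bar v)$. Let $\ell_0,\ell_*$ be its members attached to $q_0,q_*$, let $\bar p,\bar p_*$ be the corresponding contact points, and let $\eta,r$ be given by Lemma~\ref{lemglue}. Set $\theta:=\theta_{1,\eta/2}$ and fix $\sigma\in(0,\eta/2]$ such that $(\gamma+\gamma_*)\sigma\leq r/2$ and $B(\bar u,2\sigma)\subset U$.

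Let $u_0,u_1\in B(\bar u,\sigma)$ and let $S$ be the finite set of queries with $c_q(u_0)\neq c_q(u_1)$. We must show that $q_*\notin S$. Passing through a third point if necessary, we may assume that $L^*(u_1-u_0)\neq0$. Let $e$ be the unit vector in the direction of $u_1-u_0$.

For $v\in B(\bar v,\sigma)$ set $p_*:=a_*-\gamma_*v$, and say that a query $(i',\gamma',a')$ \textit{meets} $(p_*,v)$ if $i'=i_*$ and $a'=p_*+\gamma'v$. A query other than $q_*$ does so for at most one value of $v$. We fix $v$ so that no query of $S\setminus\{q_*\}$ meets $(p_*,v)$. For $u\in[u_0,u_1]$, let $f^u$ be the gluing with
\begin{align*}
\varphi_0^u(z)&:=\ell_0(z)+\ps{u-\bar u}{z-\bar p}+\theta(\ps{e}{z-a+\gamma u}),\\
\varphi_*(z)&:=\ell_*(z)+\ps{v-\bar v}{z-\bar p_*}+\theta(\|z-p_*\|).
\end{align*}
Conditions~\eqref{eqadm} hold by the choice of $\sigma$. By~\eqref{eqridge}, $f^u$ is a probe at $u$ with direction $e$, and its radius $\rho$ can be taken independent of $u$. Since $L_{i_*}$ has rank at least two, there exists $k\perp\nu$ with $L_{i_*}k\neq0$. We rescale $k$ so that $\|k\|<\rho/2$ and so that no query $q+k$ with $q\in S$ meets $(p_*,v)$. The last requirement excludes only finitely many scalings.

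For $0<\eps<\min(r,\eta)/2$, let $B$ be the closed ball with center $p_*$ and radius $\eps$, and let
$$\delta(z):=\frac{(\eps^2-\|z-p_*\|^2)_+^2}{4\eps^2}.$$
On $B$ we have $\theta(\|z-p_*\|)+\delta(z)=(\eps^4+\|z-p_*\|^4)/(4\eps^2)$. Thus $\varphi_*+\delta$ is convex, of class $C^1$, and satisfies~\eqref{eqadm}. Replacing $\varphi_*$ by $\varphi_*+\delta$ gives a second probe $\hat f^u$, with the same radius, which differs from $f^u$ only by the addition of $\delta$ to the component $i_*$. Set
$$\Delta(q):=\M_q(\hat f^u)-\M_q(f^u).$$
This number does not depend on $u$. Indeed, it is zero if the index of $q$ is not $i_*$. Let $q=(i_*,\gamma',a')$. The bijections $\I+\gamma'\nabla f^u_{i_*}$ and $\I+\gamma'\nabla\hat f^u_{i_*}$ agree outside $B$. Hence they map $B$ onto the same set, which is the closed ball with center $p_*+\gamma'v$ and radius $(1+\gamma')\eps$. If $a'$ is outside this ball, the two contact points coincide and lie outside $B$, so $\Delta(q)=0$. If $a'$ is inside, both contact points lie in $B$, where the two functions are $\varphi_*$ and $\varphi_*+\delta$, whatever $u$ is.

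This also shows that, for $\eps$ small, $\Delta$ vanishes at all $q\in S\setminus\{q_*\}$ and at all $q+k$ with $q\in S$. Moreover $\Delta(q_*)=\delta(p_*)>0$, since $\nabla\delta(p_*)=0$. Now consider
$$E(u):=\sum_qc_q(u)\big(\Delta(q+k)-\Delta(q)\big).$$
Subtracting~\eqref{eqkey} for $f^u$ from~\eqref{eqkey} for $\hat f^u$, we get $E(u+te)-E(u)=O(t^2)$ at every $u\in[u_0,u_1]$. Thus $E$ has derivative zero at every point of this segment, and
$$0=E(u_1)-E(u_0)=-\big(c_{q_*}(u_1)-c_{q_*}(u_0)\big)\delta(p_*).$$
This proves that $q_*\notin S$.

\medskip
\noindent\textit{Step 3: the constant term.} For $q\neq q_0$ free over $D$, let $c_q$ be the constant found in Step~2, and let $c_q:=0$ for the other queries. If $u\neq u'$ are two points of $U$, then $c_q\neq0$ implies $c_q(u)\neq0$ or $c_q(u')\neq0$. Hence only finitely many $c_q$ are nonzero. Since determined queries have constant answers, there exists $\Theta:U\to\H$ such that
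$$F-\sum_qc_qL_q^*\alpha_q=\Theta(u)\qquad\text{on }\C(D_u).$$
Evaluating this identity on the translates of a probe, we see that $h\mapsto\Theta(u+t(h)e)$ is the gradient of a function $P$ near $0$. For small $h$ and $k$ with $k\perp\nu$, we have $P(h+k)-P(h)=\ps{\Theta(u+t(h)e)}{k}$, and the gradient in $h$ of the left-hand side is zero. Therefore $\Theta(u+te)-\Theta(u)\in\R L^*e$ for $t$ small. This is the classical compatibility condition of Hadamard. Since $U$ is convex, we deduce that
$$\Theta(u')-\Theta(u)=\lambda(u,u')L^*(u'-u)$$
for some $\lambda(u,u')=\lambda(u',u)\in\R$, whenever $u,u'\in U$ and $L^*u\neq L^*u'$.

If $L^*u,L^*u',L^*u''$ are affinely independent, adding the three relations shows that the three values of $\lambda$ are equal. Since $L^*$ has rank at least two and $U$ is open, we can always find a point of $U$ whose image avoids two given lines. Comparing with such a point shows that $\lambda(u,u')$ does not depend on $u'$. By symmetry, and again through a third point, $\lambda$ is constant. Then $\Theta-\lambda L^*$ is a constant $b$, and the form
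$$\tilde F:=b+\lambda L^*\alpha_{q_0}+\sum_qc_qL_q^*\alpha_q$$
coincides with $F$ at every $f\in\C(D)$ for which $\alpha_{q_0}(f)$ is new.

\medskip
\noindent\textit{Step 4: old answers.} Let $f\in\C(D)$ be such that $w:=\alpha_{q_0}(f)$ is old, and let $F_w$ be a form equal to $F$ on $\C(D_w)$. Since $q_0$ is free, $p:=a-\gamma w$ is not in the set $K_w$ associated with $D$. Choose a unit vector $e$ such that $\ps{e}{\cdot-p}<0$ on $K_w$. This is an open condition, so we may assume that $\nu=L^*e\neq0$. Let $D'$ be obtained by adding to $D_w$ the answers of $f$ to all the queries occurring in $\tilde F$ or $F_w$. For $\sigma$ small, let $f^\sigma$ be the gluing for $D'$ in which $\theta_{1,\sigma}(\ps{e}{\cdot-p}_+)$ is added to the affine function attached to $(i,w)$.

Then $f^\sigma\in\C(D_w)$, and $f^\sigma$ is affine near the points of $D$. For $h=s\nu$ with $s>0$ small, the computation of Step~1 shows that $\tau_hf^\sigma\in\C(D)$ and that its answer to $q_0$ is $w+t(h)e$, which is new. Thus $F(\tau_hf^\sigma)=\tilde F(\tau_hf^\sigma)$. Letting $s\to0$, we get $\tilde F(f^\sigma)=F(f^\sigma)=F_w(f^\sigma)$. By~\eqref{eqstab}, $\|\alpha_q(f^\sigma)-\alpha_q(f)\|\leq\sigma$ for the queries occurring in these two forms. Letting $\sigma\to0$, we conclude that $\tilde F(f)=F_w(f)=F(f)$.
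\end{proof}

\subsection{Proof of the main result}

We first obtain a statement that does not involve the convexity of the output.

\begin{theorem}\label{thmrigid}
If $F$ is finitely computable and satisfies~\eqref{eqG}, then $F$ is a form. Its coefficients are unique, and $c_q=0$ whenever $\gamma_q=0$.
\end{theorem}

\begin{proof}
Fix $R>0$ and call a record $D$ bad if $F$ coincides with no form on $\C(D)$. Suppose that an initial segment of a run defines a bad record $D$. Every $f\in\C(D)$ produces this initial segment. The procedure cannot stop there, since $F$ would then be constant on $\C(D)$. So it asks a query $q_0$, and by Proposition~\ref{propstep} some record $D+(q_0,u)$ is bad. If the empty record were bad, we would obtain an infinite run contradicting Lemma~\ref{lemrun}. Hence $F$ coincides with a form on $\C_R$. All queries are free over the empty record. By Lemma~\ref{lemcoef}, the form is unique, does not depend on $R$, and involves positive step sizes only.
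\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
Let $T$ be proximal, finitely computable and covariant, and set $F(f):=T_f(0)$. For $f=0$, Equality~\eqref{eqcov} gives $T_0(h)=T_0(0)+Qh$, so $Q$ is self-adjoint. Hence $F(\tau_hf)=T_f(h)-Qh$ satisfies~\eqref{eqG} with $\Lambda=1+\|Q\|$. By Theorem~\ref{thmrigid},
$$T_f(x)=b'+Qx+\sum_{j=1}^nc_jL_{i_j}^*\nabla\M^{\gamma_j}_{f_{i_j}}(L_{i_j}x+a_j),$$
with uniquely determined terms, $c_j\neq0$ and $\gamma_j>0$. This is~\eqref{eqmain} with $w_j:=-c_j/\gamma_j$ and $A:=Q-\sum_jw_jL_{i_j}^*L_{i_j}$. The derivative of a proximal operator lies between $0$ and $\I$. Letting $\kappa\to\infty$ in~\eqref{eqjac}, we obtain
$$0\preceq A+\sum_{j\notin J}w_jL_{i_j}^*L_{i_j}\preceq\I$$
for all $J\subset\{1,\dots,n\}$, which contains~\eqref{eqlmi}.

Conversely, the rule~\eqref{eqmain} is finitely computable, and it is covariant with $Q=A+\sum_jw_jL_{i_j}^*L_{i_j}$. Write $\prox_{\gamma_jf_{i_j}}=\nabla P_j$, with $P_j$ and $\frac12\|\cdot\|^2-P_j$ convex. Then $T_f=\nabla P$, where
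$$P(x):=\ps{b}{x}+\tfrac12\ps{Ax}{x}+\sum_jw_jP_j(L_{i_j}x+a_j).$$
The first inequality of~\eqref{eqlmi} shows that $P$ is convex, and the second one that $\frac12\|\cdot\|^2-P$ is convex. By Moreau's characterization, $T_f$ is a proximal operator.
\end{proof}

\section{Relations with the Douglas-Rachford operator and other splitting methods}\label{sec3}

In this section $\G$ is a Hilbert space of dimension at least two.

\subsection{A resisting oracle}

We take $m=1$ and $\G_1=\G$, and we omit the index. The query $(\gamma,a)$ returns the intersection of the graph of $\nabla f$ with the set
$$\{(p,u)\in\G\times\G\mid p+\gamma u=a\},$$
which we call a \textit{plane}. Two distinct planes have at most one common point. Let $Z\subset\G\times\G$ be such that $(p,u)\mapsto p-u$ is a homeomorphism from $Z$ onto $\G$. By Minty's parametrization, this holds for
$$Z_\psi:=\{(p,u)\mid-u\in\partial\psi(p)\},\qquad\psi\in\Gamma_0(\G).$$
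A point of $Z$ is \textit{flat} if it has a neighborhood in $Z$ contained in a plane. A pair $(p,u)$ is \textit{available} for a record $D$ if $u$ is new and $D\cup\{(p,u)\}$ is a record. The proof of the second item below is a resisting oracle argument in the sense of Nemirovski and Yudin~\cite{NY}.

\begin{lemma}\label{lemadv}
Let $Z$ be as above.
\begin{enumerate}
\item[\rm(i)] If all the points of $Z$ are flat, then $Z$ is a plane.
\item[\rm(ii)] Let $D$ be a record for which some nonflat point of $Z$ is available. Then no finite procedure returns $p$ for all $f\in\C(D)$ and all $(p,u)\in Z$ such that $\nabla f(p)=u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a plane $\Pi$, let $O_\Pi$ be the interior of $Z\cap\Pi$ in $Z$. These open sets are pairwise disjoint, and their union is the set of flat points. In case (i), the connected set $Z$ is therefore contained in one plane $\Pi$. Since $(p,u)\mapsto p-u$ is injective on $\Pi$ and maps $Z$ onto $\G$, we get $Z=\Pi$.

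For (ii), we first show that every neighborhood $N$ in $Z$ of a nonflat point contains a nonflat point outside any given plane $\Pi$. We may assume that $N$ is homeomorphic to an open ball of $\G$. Suppose that all the nonflat points of $N$ lie in $\Pi$. Since $N\not\subset\Pi$, the set $N\setminus\Pi$ meets some $O_{\Pi'}$ with $\Pi'\neq\Pi$. A boundary point of $O_{\Pi'}$ in $N$ is nonflat and lies in $\Pi'$, hence in $\Pi\cap\Pi'$. As $\dim\G\geq2$, the set $N\setminus(\Pi\cap\Pi')$ is connected, so it is contained in $O_{\Pi'}$. By density $N\subset\Pi'$, a contradiction.

We now answer the queries of the procedure, starting from $D$, in such a way that some nonflat point remains available. Let $q$ be the next query and let $\Pi$ be its plane. Availability is an open condition, so there is an available nonflat point $z\notin\Pi$. If $q$ is determined by the current record, we give the forced answer, and $z$ remains available. Otherwise $q$ is still free after $z$ is added to the record, by Lemma~\ref{lemfree}(i). We give an answer that is new for this enlarged record, which exists by Lemma~\ref{lemfree}(ii), and again $z$ remains available.

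By Lemma~\ref{lemrun} the procedure stops. Near a nonflat point, $Z$ is not contained in a plane $\{p=a\}$. Hence two points of $Z$ with different first components are available for the final record. They are realized by two functions of $\C(D)$ for which the procedure returns the same output, and this output is wrong for one of them.
\end{proof}

\subsection{No covariant splitting method is a proximal point algorithm}

We now take $m=2$ and $\G_1=\G_2=\G$.

\begin{definition}
A \textit{splitting method} is a finitely computable rule $T$ on some Hilbert space $\H$, together with finitely computable maps $S_z:\C\to\G$ for $z\in\H$, such that, whenever $(f,g)\in\C$ and $\argmin(f+g)\neq\emptyset$,
$$\Fix(T_{f,g})\neq\emptyset\qquad\text{and}\qquad S_z(f,g)\in\argmin(f+g)\quad\text{for all }z\in\Fix(T_{f,g}).$$
\end{definition}

\begin{example}
Consider a scheme with fixed step sizes that queries one function at $L_1z$, with answer $u_1$, then the other at $L_2z+Cu_1$, with answer $u_2$, and returns $Qz+C_1u_1+C_2u_2$, all the operators being linear and bounded. It satisfies~\eqref{eqcov}, so it is covariant if $L_1$ and $L_2$ have rank at least two. This covers the Douglas-Rachford, Peaceman-Rachford and forward-backward methods, their relaxations, and the primal-dual method of~\cite{CP} on $\H=\G\times\G$. Any scheme on $\H=\G$, linear or not, that does not depend on the choice of the origin is covariant as well.
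\end{example}

\begin{theorem}\label{thmsplit}
No covariant splitting method is a proximal rule. In other words, for every such method and every equivalent scalar product on $\H$, there exists $(f,g)\in\C$ such that $T_{f,g}$ is not the proximal operator of a function of $\Gamma_0(\H)$.
\end{theorem}

\begin{proof}
The assumptions on the method do not depend on the scalar product of $\H$. Suppose that $T$ is proximal, so that it is given by~\eqref{eqmain} and~\eqref{eqlmi}. The idea is that each term of~\eqref{eqmain} has either a stable contact point or a stable answer, whereas the primal and dual solutions of the problem can both be unstable.

Let $e_1,e_2\in\G$ be orthonormal, and write $x=x_1e_1+x'$ with $x'\perp e_1$. For $\eps\in(0,1)$ and $s\in[0,1]$, consider the strictly convex functions
$$f_s(x):=\sqrt{\eps^2+x_1^2}+\eps\sqrt{1+\|x'-se_2\|^2},\qquad g_s(x):=f_s(x-s\eps e_1).$$
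The minimizer $p_s$ of $f_s+g_s$ and the vector $u_s:=\nabla f_s(p_s)$ are
$$p_s=\frac{s\eps}{2}e_1+se_2,\qquad u_s=\frac{s}{\sqrt{4+s^2}}\,e_1 .$$
Choose $z_s\in\Fix(T_{f_s,g_s})$ and set $y^s_j:=L_{i_j}z_s+a_j$.

We claim that there is an index $j$ with $i_j=1$ and $\prox_{\gamma_jf_s}(y_j^s)=p_s$. Let $D$ be the record, with $R=2$, of the answers of $f_s$ to the queries $(\gamma_j,y^s_j)$ such that $i_j=1$. If the claim fails, then $(p_s,u_s)$ is available for $D$, because $\nabla f_s$ is injective. It is a nonflat point of $Z_{g_s}$, because this set is the graph of $-\nabla g_s$, which is affine on no open set. By~\eqref{eqmain}, $z_s\in\Fix(T_{f,g_s})$ for every $f\in\C(D)$. Thus $S_{z_s}(f,g_s)$ is the unique minimizer of $f+g_s$ whenever there is one. This contradicts Lemma~\ref{lemadv}(ii) and proves the claim.

In particular $n\geq1$. Among the values $0,\frac1n,\dots,1$, two distinct ones $s$ and $t$ share the same index, which we denote by $l$. We have
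\begin{equation}\label{eqfar}
\|p_s-p_t\|\geq\frac1n,\qquad\|u_s-u_t\|\geq\frac1{3n}.
\end{equation}
Let $\varphi$ stand for $f_s$ if $i_j=1$ and for $g_s$ if $i_j=2$, and set
$$N^s_j:=\gamma_j\M^{\gamma_j}_{\varphi}\quad\text{if }w_j>0,\qquad\quad N^s_j:=\tfrac12\|\cdot\|^2-\gamma_j\M^{\gamma_j}_{\varphi}\quad\text{if }w_j<0 .$$
These functions are convex with nonexpansive gradients. By~\eqref{eqmain} and the second inequality of~\eqref{eqlmi}, $\I-T_{f_s,g_s}$ is the gradient of
$$\Psi_s(z):=\chi(z)+\sum_j|w_j|N_j^s(L_{i_j}z+a_j),$$
where $\chi$ is a convex quadratic function independent of $s$. Hence $z_s$ minimizes $\Psi_s$.

In what follows the constants depend on the rule only. Since $|f_s-f_t|\leq\eps$ and $|g_s-g_t|\leq2\eps$, we have $\sup|N^s_j-N^t_j|=O(\eps)$ and $\sup|\Psi_s-\Psi_t|=O(\eps)$. Thus $\Psi_s(z_t)-\Psi_s(z_s)=O(\eps)$. Using $\nabla\Psi_s(z_s)=0$, the convexity of each term of $\Psi_s$, and~\eqref{eqcoco} for the term $l$, we get
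$$\|\nabla N^s_l(y^t_l)-\nabla N^s_l(y^s_l)\|^2=O(\eps).$$
A function bounded by $\beta$ with a $2$-Lipschitz gradient has a gradient bounded by $\sqrt{8\beta}$, as one sees from a gradient step with step size $\frac12$. Applying this to $N_l^s-N_l^t$, we obtain
$$\|\nabla N^t_l(y^t_l)-\nabla N^s_l(y^s_l)\|=O(\sqrt\eps).$$
The left-hand side equals $\gamma_l\|u_t-u_s\|$ if $w_l>0$, and $\|p_t-p_s\|$ if $w_l<0$. For $\eps$ small this contradicts~\eqref{eqfar}.
\end{proof}

\begin{remark}
The obstruction is the convexity of the potential, not its existence. If
$$\Psi(z_1,z_2):=\M^1_f(z_1)+\M^1_g(z_2)-\tfrac14\|z_1-z_2\|^2,$$
then $\I-\nabla\Psi$ is a covariant splitting method on $\G\times\G$, with $S_z=(z_1+z_2)/2$, and it is a gradient field for all $f$ and $g$.
\end{remark}

\section{Some other applications and open questions}\label{sec4}

\subsection{A characterization of the proximal average}\label{sec41}

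Let $\dim\H\geq2$ and $\G_1=\dots=\G_m=\H$. Equalities between convex functions are understood up to additive constants.

\begin{proposition}
Let $\Phi:\C\to\Gamma_0(\H)$ commute with translations, and assume that $f\mapsto\prox_{\Phi(f)}(0)$ is finitely computable.
\begin{enumerate}
\item[\rm(i)] Formula~\eqref{eqintro} holds, with $w_j,\gamma_j>0$ and $\sum_jw_j\leq1$.
\item[\rm(ii)] If $\Phi$ also commutes with orthogonal transformations, then $b=0$ and $a_j=0$ for all $j$.
\item[\rm(iii)] If $\Phi(f,\dots,f)=f$ for all $f$, then $\Phi$ is a proximal average, that is, $\prox_{\Phi(f_1,\dots,f_m)}=\sum_i\lambda_i\prox_{f_i}$ for some fixed $\lambda_i\geq0$ with $\sum_i\lambda_i=1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The rule $\prox_{\Phi(f)}$ is covariant with $L_i=Q=\I$, and by~\eqref{eqcov} it is finitely computable at every point. Theorem~\ref{thmmain} applies with $A=(1-\sum_jw_j)\I$. The second inequality of~\eqref{eqlmi} excludes negative weights, and the first one then gives $\sum_jw_j\leq1$. In case (ii), by uniqueness, every orthogonal transformation fixes $b$ and preserves the finite set of the $a_j$, so these vectors are zero. In case (iii), take all the functions equal and merge the terms with the same $(\gamma_j,a_j)$. No cancellation occurs, since the weights are positive. Uniqueness for $m=1$ gives $(\gamma_j,a_j)=(1,0)$ for all $j$, $\sum_jw_j=1$ and $b=0$.
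\end{proof}

\subsection{Back to the proximal operator of a sum}\label{sec42}

A rule of the form~\eqref{eqmain} with $m=2$ satisfies
\begin{equation}\label{eqadd}
T_{f,g}-T_{f,0}-T_{0,g}+T_{0,0}=0 .
\end{equation}
This identity fails for $\prox_{f+g}$, already when $g$ is linear. Hence the sum has no finite formula in any dimension $\geq2$, and neither has the operator $\prox^f_g$ of~\cite{ABC}. Lemma~\ref{lemadv} gives a more precise statement, in which the procedure may depend on $g$ in any way.

\begin{proposition}
Let $\dim\G\geq2$, $m=1$ and $\G_1=\G$.
\begin{enumerate}
\item[\rm(i)] Let $g\in\Gamma_0(\G)$ and $x\in\G$. The map $f\mapsto\prox_{f+g}(x)$ is finitely computable if and only if, up to a constant, $g$ is the indicator function of a point or $g=\frac\kappa2\|\cdot\|^2+\ps{w}{\cdot}$ with $\kappa\geq0$ and $w\in\G$.
\item[\rm(ii)] Let $L:\H\to\G$ be linear and bounded, and let $x\in\H$. The map $f\mapsto\prox_{f\circ L}(x)$ is finitely computable if and only if $LL^*=\gamma\I$ for some $\gamma\geq0$.
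\end{enumerate}
\end{proposition}

\begin{proof}
The conditions are sufficient by the classical formulas
$$\prox_{f+\frac\kappa2\|\cdot\|^2+\ps{w}{\cdot}}(x)=\prox_{\frac{f}{1+\kappa}}\Big(\frac{x-w}{1+\kappa}\Big),\qquad\prox_{f\circ L}(x)=x-L^*\nabla\M^\gamma_f(Lx).$$
For the converse, note that every pair $(p,u)$ is available for the empty record if $R$ is large enough.

In case (i), let $\psi:=g+\frac12\|\cdot-x\|^2$. If $(p,u)\in Z_\psi$ and $\nabla f(p)=u$, then $p=\prox_{f+g}(x)$. By Lemma~\ref{lemadv}, $Z_\psi$ is a plane $\{p+\gamma u=a\}$. If $\gamma=0$, then $\partial\psi=\partial\iota_{\{a\}}$. If $\gamma>0$, then $\nabla\psi(p)=(p-a)/\gamma$, so $g$ is quadratic with $\kappa=1/\gamma-1$, which is nonnegative by convexity.

In case (ii), let $Z:=\{(Lx-LL^*u,u)\mid u\in\G\}$, which is admissible in Lemma~\ref{lemadv} since $\I+LL^*$ is invertible. If $(p,u)\in Z$ and $\nabla f(p)=u$, then $\prox_{f\circ L}(x)=x-L^*u$, and so $p=L\,\prox_{f\circ L}(x)$. Hence $Z$ is a plane, which means that $LL^*=\gamma\I$.
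\end{proof}

\begin{remark}
Our results concern rules that are valid for all convex inputs and that use no function values. Two classifications remain open. The first concerns procedures that also receive the values of the functions, for which new rules appear (Example~\ref{exval}). The second concerns restricted inputs, such as indicator functions or norms, for which the test functions of Section~\ref{sec22} are not available.
\end{remark}

\appendix

\section{On the assumptions of the main result}\label{app}

\begin{example}[The rank condition]
On $\H=\R$ every nondecreasing and nonexpansive map is a proximal operator. Thus $T_{f,g}=\prox_f\circ\prox_g$ is a finitely computable proximal rule that commutes with translations. It does not satisfy~\eqref{eqadd}, as one sees by taking $g$ linear.
\end{example}

\begin{example}[Covariance]
In any dimension, $T_{f,g}(x)=\prox_f(x+\nabla g(0))$ is a finitely computable proximal rule that does not satisfy~\eqref{eqadd}. More generally, without covariance, one can sample the inputs at points independent of $x$ and return any proximal operator depending on the samples.
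\end{example}

\begin{example}[Resolvents]
The Douglas-Rachford operator $\I-\prox_f+\prox_g\circ(2\prox_f-\I)$ is finitely computable, covariant and firmly nonexpansive. It does not satisfy~\eqref{eqadd}, as one sees by taking $f$ linear. Hence Theorem~\ref{thmmain} fails if the outputs are only required to be resolvents of maximal monotone operators.
\end{example}

\begin{example}[Nondifferentiable inputs]
Let $\Sigma\subset\R^d$ be a simplex containing $0$ in its interior. Let $\beta\neq0$ be a smooth function supported in the interior of $\Sigma$, with $\|\nabla^2\beta\|\leq\frac12$. For $f\in\Gamma_0(\R^d)$ there is at most one point $p$ with $\Sigma\subset\partial f(p)$, since such a point is the unique minimizer of $f$. Set
$$T_f:=\tfrac12(\I+\prox_f)+\nabla\beta(\cdot-p)$$
if $p$ exists, and $T_f:=\frac12(\I+\prox_f)$ otherwise. As $\prox_f$ is constant on $p+\Sigma$, the map $T_f$ is a proximal operator. This rule commutes with translations and is computed with $d+2$ queries: one evaluates $p':=\prox_f(x)$, and one adds $\nabla\beta(x-p')$ if $\prox_f(p'+v)=p'$ for every vertex $v$ of $\Sigma$. Thus~\eqref{eqmain} does not extend to all of $\Gamma_0$ without an assumption such as the continuity in Remark~\ref{remcont}.
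\end{example}

\begin{example}[Function values]\label{exval}
Let $\|a\|=1$, $M:=\M^1_f$ and $P(x):=\frac12\log\big(e^{M(x)}+e^{M(x+a)}\big)$. The function $P$ is convex, and
$$\nabla P(x)=\tfrac12\big((1-\lambda)\nabla M(x)+\lambda\nabla M(x+a)\big),\qquad\lambda:=\frac{1}{1+e^{M(x)-M(x+a)}} .$$
Since $\|\nabla M(x+a)-\nabla M(x)\|\leq1$, the map $\nabla P$ is $\frac58$-Lipschitz. Hence $T_f:=\I-\nabla P$ is a proximal rule that commutes with translations. It is computed from two proximal points and the values of $f$ at these points. It is not of the form~\eqref{eqmain}, because $T_f(0)$ is not determined by the answers to a fixed finite set of queries. Indeed, consider a record of answers to these queries and to $(1,0)$ and $(1,a)$, the last two answers being different. Adding a small constant to the separating affine function attached to $(1,a)$ in Lemma~\ref{lemglue} changes $\lambda$ and leaves the record unchanged.
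\end{example}

\begin{thebibliography}{99}

\bibitem{ABC}
S.~Adly, L.~Bourdin, and F.~Caubet.
\newblock On a decomposition formula for the proximal operator of the sum of two convex functions.
\newblock {\em J. Convex Anal.}, 26:699--718, 2019. arXiv:1707.08509.

\bibitem{BauCom17}
H.~H. Bauschke and P.~L. Combettes.
\newblock {\em Convex analysis and monotone operator theory in {H}ilbert spaces}.
\newblock Springer, 2nd edition, 2017.

\bibitem{BGLW}
H.~H. Bauschke, R.~Goebel, Y.~Lucet, and X.~Wang.
\newblock The proximal average: basic theory.
\newblock {\em SIAM J. Optim.}, 19:766--785, 2008.

\bibitem{BSW}
H.~H. Bauschke, J.~Schaad, and X.~Wang.
\newblock On {D}ouglas-{R}achford operators that fail to be proximal mappings.
\newblock {\em Math. Program.}, 168:55--61, 2018.

\bibitem{BuiCom}
M.~N. B\`ui and P.~L. Combettes.
\newblock Integral resolvent and proximal mixtures.
\newblock arXiv:2311.04790, 2023.

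\bibitem{CP}
A.~Chambolle and T.~Pock.
\newblock A first-order primal-dual algorithm for convex problems with applications to imaging.
\newblock {\em J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{Com18}
P.~L. Combettes.
\newblock Monotone operator theory in convex optimization.
\newblock {\em Math. Program.}, 170:177--206, 2018.

\bibitem{Com23}
P.~L. Combettes.
\newblock Resolvent and proximal compositions.
\newblock {\em Set-Valued Var. Anal.}, 31, 2023. arXiv:2209.06200.

\bibitem{ComCor}
P.~L. Combettes and D.~J. Cornejo.
\newblock Proximal comixture minimization models for image recovery and data analysis.
\newblock arXiv:2403.09610, 2024.

\bibitem{Dem}
J.-P. Demailly.
\newblock {\em Complex analytic and differential geometry}.
\newblock Online book, Institut Fourier, Grenoble, 2012.

\bibitem{Eck}
J.~Eckstein.
\newblock {\em Splitting methods for monotone operators with applications to parallel optimization}.
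\newblock PhD thesis, Massachusetts Institute of Technology, 1989.

\bibitem{EckBer}
J.~Eckstein and D.~P. Bertsekas.
\newblock On the {D}ouglas-{R}achford splitting method and the proximal point algorithm for maximal monotone operators.
\newblock {\em Math. Program.}, 55:293--318, 1992.

\bibitem{GriNik}
R.~Gribonval and M.~Nikolova.
\newblock A characterization of proximity operators.
\newblock {\em J. Math. Imaging Vision}, 62:773--789, 2020.

\bibitem{Guler}
O.~G\"uler.
\newblock On the convergence of the proximal point algorithm for convex minimization.
\newblock {\em SIAM J. Control Optim.}, 29:403--419, 1991.

\bibitem{moreau65}
J.-J. Moreau.
\newblock Proximit\'e et dualit\'e dans un espace hilbertien.
\newblock {\em Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{NY}
A.~S. Nemirovski and D.~B. Yudin.
\newblock {\em Problem complexity and method efficiency in optimization}.
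\newblock Wiley, 1983.

\bibitem{Rock66}
R.~T. Rockafellar.
\newblock Characterization of the subdifferentials of convex functions.
\newblock {\em Pacific J. Math.}, 17:497--510, 1966.

\bibitem{Ryu}
E.~K. Ryu.
\newblock Uniqueness of {DRS} as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting.
\newblock {\em Math. Program.}, 182:233--273, 2020.

\bibitem{Sar}
S.~Saremi.
\newblock On approximating $\nabla f$ with neural networks.
\newblock arXiv:1910.12744, 2019.

\bibitem{WS}
B.~Woodworth and N.~Srebro.
\newblock Tight complexity bounds for optimizing composite objectives.
\newblock {\em Advances in Neural Information Processing Systems}, 29, 2016.

\bibitem{Yu13b}
Y.-L. Yu.
\newblock Better approximation and faster algorithm using the proximal average.
\newblock {\em Advances in Neural Information Processing Systems}, 26, 2013.

\bibitem{Yu13}
Y.-L. Yu.
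\newblock On decomposing the proximal map.
\newblock {\em Advances in Neural Information Processing Systems}, 26:91--99, 2013.

\end{thebibliography}

\end{document}
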